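# Teaching Humans When To Defer via Inconsistent Exemplars: Three Regimes of Teaching Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A person who works with an AI model can be shown examples of when to rely on it. In the learner model of Mozannar, Satyanarayan and Sontag, each example becomes a lesson that applies in a ball, and overlapping lessons take a weighted vote. Each lesson must be right on a fraction $\alpha$ of its ball, and their guarantee covers only $\alpha=1$.

We ask how many lessons bring this learner within $\varepsilon$ of the optimal deferral rule. We assume uniform inputs in a cube of fixed dimension $d\ge2$, the Gaussian kernel, and an unlimited pool of truthfully labeled examples. For every deferral region with a nonsingular algebraic boundary inside the cube and every $\delta>0$, we show that $O(\varepsilon^{-1-\delta})$ lessons suffice for each fixed $\alpha<1$, and $O(\varepsilon^{-\delta})$ suffice for each fixed $\alpha<1/2$.

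We prove lower bounds for an explicit family of ellipsoids and a learner who initially never defers. At $\alpha=1$ the number of lessons needed is $\Theta(\varepsilon^{-(d-1)/2})$. For $d\ge6$ and every $\alpha>1/2$ it is $\Omega(\varepsilon^{-1+22/(d+17)})$. On these ellipsoids, for $d\ge 6$, the exponent therefore jumps at both $\alpha=1/2$ and $\alpha=1$. All constants may depend on the dimension.

## 1 Introduction

A decision maker who is assisted by an AI has to judge, case by case, whether to use its answer. Mozannar, Satyanarayan and Sontag [MSS22] proposed to teach this judgment before deployment. Each lesson consists of an example, the right deferral action on it, and a radius within which to repeat that action. Their algorithm only admits lessons whose action is right on at least a fraction $\alpha$ of the ball.

For $\alpha=1$ they prove that greedy selection obtains a $1-1/e$ share of the best possible improvement. The benchmark in that theorem is itself restricted to perfectly consistent lessons. Their simulations reach high accuracy with fewer examples when the restriction is dropped. This raises a question that no selection algorithm can settle: how much is lost by requiring consistency at all?

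In this work, we study the smallest number $T_\alpha(\varepsilon)$ of lessons that brings the learner within $\varepsilon$ of the optimal rule. Sections 3 and 4 set up the problem for uniform inputs, the Gaussian kernel and an unlimited pool. The table gives our bounds for the ellipsoids of Assumption 3, a prior that never defers, fixed $\alpha$, fixed $d\ge6$ and any $\delta>0$.

| Consistency | Lower bound on $T_\alpha(\varepsilon)$ | Upper bound on $T_\alpha(\varepsilon)$ |
|---|---|---|
| $\alpha=1$ | $\Omega(\varepsilon^{-(d-1)/2})$ | $O(\varepsilon^{-(d-1)/2})$ |
| $1/2<\alpha<1$ | $\Omega(\varepsilon^{-1+22/(d+17)})$ | $O(\varepsilon^{-1-\delta})$ |
| $\alpha<1/2$ | | $O(\varepsilon^{-\delta})$ |

The upper bounds, in Section 5, hold for every nonsingular algebraic boundary inside the domain. They show that letting each lesson be wrong on one percent of its ball removes the dimension from the exponent.

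Our main lower bound, in Section 6, limits any further gain. In high dimension, lessons that are 51% consistent have almost the same exponent as lessons that are 99% consistent. At 49%, the number of lessons becomes subpolynomial.

## 2 Related Work

The learner and the parameter $\alpha$ come from [MSS22], which proves the greedy guarantee above and an NP-hardness result. The follow-up [MLW+23] keeps a consistency constraint and takes a majority vote over learned regions. We know of no earlier bounds on how the number of lessons grows with the accuracy as a function of $\alpha$.

The closest result in machine teaching is by Kumar, Zhang, Singla and Chen [KZSC21]. Under assumptions on the target, they approximately teach a Gaussian kernel perceptron with $d^{O(\log^2(1/\varepsilon))}$ examples. Their learner fits real coefficients, their teacher may give one point both labels, and error is measured in perceptron loss. Our learner fits nothing, and each example enters with coefficient $\pm1$ according to its true label. Pinning a boundary with oppositely labeled pairs is an idea we take from their work and from [SDHK95].

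In nearest neighbor condensing, Gottlieb, Sharabi and Weiss [GSW23] study a ball cover rule that corresponds to $\alpha=1$. They give $n$-point planar sets on which it needs $\Theta(n)$ prototypes while the nearest neighbor rule needs two. That consistent balls can be wasteful is thus known. The effect of intermediate values of $\alpha$, and the threshold at $1/2$, do not arise there.

The exponent $(d-1)/2$ is classical for approximation by polytopes [Dud74, BI75], and our results for $\alpha=1$ adapt the usual cap arguments. Dimension-free exponents for sums of sigmoidal units go back to Barron [Bar93]. Producing derivatives of a smooth unit by finite differences is standard in network approximation [Mha96]. Our constructions must also respect truthful labels, unit coefficients and the consistency of every ball.

## 3 Problem Setup

Inputs are uniform on a closed cube $\mathcal X\subset\mathbb R^d$, where $d\ge2$. On each input the human either defers to the AI or answers alone. Let $R$ be the region where deferring is the better action. Set $s(x)=+1$ on $R$ and $s(x)=-1$ elsewhere.

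**Assumption 1 (Deferral region).** We have $R=\{x\in\mathcal X:P(x)>0\}\neq\emptyset$ for a polynomial $P$ that is negative on $\partial\mathcal X$ and has nonzero gradient on $\Gamma=\{x\in\mathcal X:P(x)=0\}$.

We write $n(p)$ for the unit normal at $p\in\Gamma$ that points into $R$, and $B(z,\rho)$ for an open Euclidean ball.

**Objective.** The *oracle gap* $\Delta$ of a deferral rule is the probability that it takes the wrong action. This is its excess system loss when each wrong action costs one. Costs that lie between two positive constants change only the constants in our bounds.

## 4 Human Learner Model

A *lesson* is a pair $(z,\rho)$ with $z\in\mathcal X$ and $\rho>0$. Its label is $s(z)$, and it *covers* the points of $B(z,\rho)$. A teaching set is a finite list $D=\{(z_j,\rho_j)\}_{j=1}^m$, and we write $s_j=s(z_j)$. We use the kernel $K(x,z)=e^{-|x-z|^2}$ from the simulations of [MSS22]. Other fixed bandwidths amount to rescaling $\mathcal X$.

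**Assumption 2 (Rejector of [MSS22]).** On an input that no lesson covers, the human follows a measurable prior rule $g_0$. On a covered input, the human computes the vote
$$V(x)=\sum_{j=1}^m s_j\,K(x,z_j)\,\mathbb I\{|x-z_j|<\rho_j\},$$
defers if $V(x)>0$, and answers alone if $V(x)<0$. Ties are broken arbitrarily.

**Teaching complexity.** A lesson is *$\alpha$-consistent* if at least a fraction $\alpha$ of the volume of $B(z,\rho)\cap\mathcal X$ has label $s(z)$. Define
$$T_\alpha(\varepsilon)=\min\{|D|:\ \text{every lesson in }D\text{ is }\alpha\text{-consistent and }\Delta(D)\le\varepsilon\}.$$

**Finite pools.** In [MSS22] the centers are distinct points of a finite pool. Each radius is a distance to a pool point, and consistency is measured on the pool. Let $\widehat T_\alpha(\varepsilon)$ be the smallest size of such a teaching set with $\Delta\le\varepsilon$. Our definition describes the limit of large pools.

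**Proposition 1.** *Under Assumptions 1 and 2, fix $\varepsilon>0$, and let either $\alpha'<\alpha<\alpha''\le1$ or $\alpha'=\alpha=\alpha''=1$. For a growing i.i.d. uniform pool, almost surely every sufficiently large pool satisfies*
$$T_{\alpha'}(2\varepsilon)\le\widehat T_\alpha(\varepsilon)\le T_{\alpha''}(\varepsilon/2).$$

The proofs of all results are in Appendix A.

## 5 Teaching With Inconsistent Lessons

**Theorem 1.** *Under Assumptions 1 and 2, fix any prior, any $\delta>0$ and any $\alpha\in[0,1]$. As $\varepsilon\to0$:*

*(a) $T_\alpha(\varepsilon)=O(\varepsilon^{-(d-1)/2})$.*

*(b) If $\alpha<1$, then $T_\alpha(\varepsilon)=O(\varepsilon^{-1-\delta})$.*

*(c) If $\alpha<1/2$, then $T_\alpha(\varepsilon)=O(\varepsilon^{-\delta})$.*

*The constants depend on $d,\mathcal X,R,\alpha$ and $\delta$. Parts (a) and (b) also hold if $\Gamma$ is $C^\infty$ rather than algebraic.*

**Nested lessons.** For part (b), we place centers on both sides of $\Gamma$ and let their balls cross it slightly. Many lessons with one center and nested radii imitate a smooth bump. We balance the bumps on the two sides so that their votes cancel on $\Gamma$ to high order. The number of centers is a small power of $1/\varepsilon$, and the factor $1/\varepsilon$ pays for approximating the bumps by unit steps.

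**Clustered lessons.** When $\alpha<1/2$, two lessons with opposite labels may have almost the same ball. Their votes combine into a directional derivative of the kernel, with a real coefficient encoded in the distance between the centers. A bounded cluster of such pairs matches $\Gamma$ to any prescribed order. The obstacle is that pairs never supply the undifferentiated kernel. We replace that missing term by higher derivatives along $\Gamma$, using the fact that $\Gamma$ is algebraic and the exponential function is not.

## 6 Limits of Consistent Lessons

Our lower bounds use a simple target.

**Assumption 3 (Ellipsoid).** The prior never defers, and $R=\{x:\sum_i x_i^2/a_i^2<1\}$, where
$$a_1>\dots>a_d>0,\qquad \prod_i a_i\le a_1^d/2,\qquad B(0,2a_1)\subset\mathcal X.$$

The middle condition says that $R$ fills at most half of its circumscribed ball. Assumption 3 implies Assumption 1.

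**Theorem 2.** *Under Assumptions 2 and 3, as $\varepsilon\to0$:*

*(a) $T_1(\varepsilon)=\Omega(\varepsilon^{-(d-1)/2})$.*

*(b) If $d\ge6$ and $\alpha>1/2$ is fixed, then $T_\alpha(\varepsilon)=\Omega\big(\varepsilon^{-(d-5)/(d+17)}\big)$.*

On this target, the best $m$ perfectly consistent lessons leave an oracle gap of $\Theta(m^{-2/(d-1)})$. For any fixed $\alpha<1$, the best gap is $O(m^{-1+\delta})$. When $d\ge4$, even an exact solver for the $\alpha=1$ problem therefore loses a factor polynomial in $m$.

**Why one half is the threshold.** An accurate vote must nearly vanish on most of $\Gamma$. It jumps by a constant whenever we cross the sphere bounding a lesson, so these jumps have to cancel. When $\alpha>1/2$, lessons with opposite labels cannot have nearly the same ball.

We show that, at most points of the ellipsoid, two spheres whose jumps could cancel cut $\Gamma$ at an angle of at least about $m^{-2/(d-5)}$ to each other. Now start at such a point and walk along $\Gamma$ just past the *nearest* sphere. Every sphere crossed on this walk is almost parallel to the nearest one, so all the jumps have the same sign. This keeps the vote away from zero on an $m^{-O(1/d)}$ share of $\Gamma$. There, the learner errs on a layer of thickness $m^{-1-O(1/d)}$.

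## 7 Discussion

Perfect consistency gives the submodular structure used in [MSS22], but it can cost a dimension-dependent exponent in the number of lessons. Any fixed relaxation avoids that exponent on smooth targets. On our ellipsoids in high dimension, further relaxation changes the exponent very little until $\alpha$ reaches $1/2$.

Several cases remain open. For $1/2<\alpha<1$ our exponents differ by $22/(d+17)$, and we prove no lower bound in that range for $d\le5$. We also do not determine the rate at $\alpha=1/2$ exactly.

The results are asymptotic in $\varepsilon$, and we do not control how the constants or the necessary pool size grow with $d$. We do not claim that greedy selection attains the upper bounds. Finally, the subpolynomial construction relies on very precise cancellation. It shows what the model permits and is not a recommendation for teaching people.

## A Theoretical Results and Proofs

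Constants $c,C>0$ may change from line to line. They may depend on $d,\mathcal X,R,\alpha$ and on fixed orders of approximation. They never depend on $\varepsilon$, on the scale $\rho$ or on the teaching set.

Since $\Gamma$ is smooth and compact, we can fix $r_0>0$ with the following properties. The $3r_0$-neighborhood of $\Gamma$ lies in $\mathcal X$ and has smooth coordinates $(p,t)\mapsto p+tn(p)$. For $\rho\le r_0$, the tangent balls $B(p\pm\rho n(p),\rho)$ are 1-consistent. The $t$-neighborhood of $\Gamma$ has volume $O(t)$.

### A.1 Consistent Lessons

Call $x$ *secured at scale $\rho$* if $s(x)V(x)>0$, or if $\operatorname{dist}(x,\Gamma)\ge\rho/2$ and $s(x)V(x)\ge0$.

**Lemma 1.** *For $\rho\le r_0$, adding $O(\rho^{-d})$ 1-consistent lessons makes the learner correct at every point secured at scale $\rho$, whatever the prior.*

*Proof.* Take a maximal $\rho/4$-separated subset of $\{x\in\mathcal X:\operatorname{dist}(x,\Gamma)\ge\rho/2\}$, and give each of its points radius $\rho/2$. These balls cover the set and miss $\Gamma$. Each strictly increases $s(x)V(x)$ at the points it covers. ∎

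**Proof of Theorem 1(a).** Take an $h$-net of $\Gamma$ with $O(h^{1-d})$ points. At each net point $p$, teach both tangent balls of radius $r_0$, with centers $z_\pm(p)=p\pm r_0n(p)$.

Let $x=p'\pm tn(p')$ with $0<t\le r_0$, and choose a net point with $|p-p'|\le h$. The vector $z_\pm(p)-z_\pm(p')$ has length $O(h)$, and its component along $n(p')$ is $O(h^2)$. Hence
$$|x-z_\pm(p)|^2\le(r_0-t)^2+Ch^2.$$
So every point at distance at least $Ch^2$ from $\Gamma$ is secured at scale $r_0$. Apply Lemma 1 and take $h=c\sqrt\varepsilon$. ∎

**Proof of Theorem 2(a).** Put $P(x)=1-\sum_i x_i^2/a_i^2$. The ball $B(z,\rho)$ of a 1-consistent positive lesson lies in $\overline R$.

We use the S-lemma [PT07]: if $f,g$ are quadratic functions, $g$ is positive somewhere, and $f\ge0$ wherever $g\ge0$, then $f-\lambda g\ge0$ everywhere for some $\lambda\ge0$. It gives
$$Q(x):=P(x)-\lambda(\rho^2-|x-z|^2)\ge0\quad\text{on }\mathbb R^d.$$
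This forces $\lambda\ge a_d^{-2}$. Completing squares, there are numbers $b_i$ with
$$Q(x)\ge(a_d^{-2}-a_{d-1}^{-2})\sum_{i<d}(x_i-b_i)^2.$$

For small $t$, the layer $L_t=\{0<P\le t,\ x_d\ge a_d/2\}$ has volume at least $ct$. Its fibers in the direction $x_d$ have length $O(t)$. On $B(z,\rho)\cap L_t$ we have $Q\le t$, so this intersection has volume $O(t^{(d+1)/2})$.

The learner errs at every point of $L_t$ that no positive lesson covers. Choose $t=C\varepsilon$ so that $L_t$ has probability at least $2\varepsilon$. Half of $L_t$ must then be covered, which takes $\Omega(t^{-(d-1)/2})$ lessons. ∎

### A.2 Proof of Theorem 1(b)

Fix an integer $N\ge2$ and $b\in(0,1/4)$ with $(1+b)^{-d}\ge\alpha$. Let $\rho$ be small. A lesson centered at $p\pm\rho n(p)$ with radius in $[\rho,(1+b)\rho]$ contains a tangent ball of radius $\rho$. It is therefore $\alpha$-consistent, and it covers points of the opposite label only within $b\rho$ of $\Gamma$.

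Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1+b/2]$ and $0$ on $[1+b,\infty)$. Define
$$\psi_z(x)=\chi(|x-z|/\rho)K(x,z),\qquad (A_\pm f)(x)=\rho^{1-d}\int_\Gamma f(p)\,\psi_{p\pm\rho n(p)}(x)\,dp.$$

**Balancing the two sides.** Let $c_*=\int_{\mathbb R^{d-1}}\chi(\sqrt{1+|y|^2})\,dy>0$. We claim that, for every $l$,
$$\|A_\pm f-c_*f\|_{C^l(\Gamma)}\le C_l\,\rho\,\|f\|_{C^{l+1}(\Gamma)}.\tag{1}$$

Work in one of finitely many charts $\gamma$ of $\Gamma$. At $x=\gamma(u)$, only points with $|p-x|\le3\rho$ contribute. Substituting $p=\gamma(u+\rho y)$ gives
$$(A_\pm f)(\gamma(u))=\int f(\gamma(u+\rho y))\,\chi(|w|)\,e^{-\rho^2|w|^2}\operatorname{Jac}\gamma(u+\rho y)\,dy,$$
where
$$w=\frac{\gamma(u+\rho y)-\gamma(u)}{\rho}\pm n(\gamma(u+\rho y)).$$
The factor multiplying $f$ is smooth in $(u,y,\rho)$ up to $\rho=0$, and its support in $y$ is uniformly bounded. At $\rho=0$ we have $|w|^2=1+|D\gamma(u)y|^2$, so the integral equals $c_*f(\gamma(u))$. Differentiating up to $l$ times in $u$ and applying the mean value theorem in $\rho$ proves (1).

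Set
$$f_0=1,\qquad E_k=(A_+1-A_-f_k)|_\Gamma,\qquad f_{k+1}=f_k+E_k/c_*.$$
Then $E_{k+1}=-(A_-E_k-c_*E_k)/c_*$ on $\Gamma$. By (1) and induction, $\|E_k\|_{C^l}\le C_{k,l}\rho^{k+1}$ for all $k,l$. For small $\rho$ it follows that $1/2\le f_N\le2$. The function $F=A_+1-A_-f_N$ satisfies $|F|\le C\rho^{N+1}$ on $\Gamma$.

**The sign of $F$.** Let $x=x_0+tn(x_0)$ with $x_0\in\Gamma$ and $|t|\le\rho/2$. Suppose $x$ is in the support of $\psi_z$, where $z=p\pm\rho n(p)$. Then $|p-x_0|\le3\rho$, and so
$$\pm\langle z-x,n(x_0)\rangle=\rho\mp t+O(\rho^2)\ge\rho/3.$$
Since $\chi$ is nonincreasing, $\pm\partial_t\psi_z(x)\ge(2\rho/3)\psi_z(x)$. Thus $A_+1$ is nondecreasing in $t$, $A_-f_N$ is nonincreasing in $t$, and
$$\partial_tF\ge(2\rho/3)(A_+1+A_-f_N).$$
Both summands are at least $c_*/2$ at $t=0$, so one of them is at least $c_*/2$ at each $t$. We conclude that
$$s(x)F(x)\ge c\rho|t|-C\rho^{N+1}.\tag{2}$$

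**Finitely many centers.** Write $F=\int\psi_z\,d\mu_+(z)-\int\psi_z\,d\mu_-(z)$. Here $\mu_\pm$ are positive measures of mass $O(\rho^{1-d})$ on the surfaces $\{p\pm\rho n(p):p\in\Gamma\}$.

Partition space into cubes of side $\rho^2$. In each cube, replace each measure by a positive measure with $O(1)$ atoms on the same piece of surface and the same moments of degree less than $N+d$. This is Tchakaloff's quadrature, obtained by applying Carathéodory's theorem to the vector of moments.

The derivatives of order $N+d$ of $z\mapsto\psi_z(x)$ are $O(\rho^{-N-d})$. By Taylor's theorem, the replacement changes $F$ uniformly by $O(\rho^{N+d}\rho^{1-d})=O(\rho^{N+1})$. It leaves $J=O(\rho^{-2d})$ atoms.

**Unit coefficients.** Put $M=J\rho^{-N-1}$. For an atom at $z$ of weight $w$, teach the balls
$$\{x:Mw\,\chi(|x-z|/\rho)>k\},\qquad k=0,\dots,\lceil Mw\rceil-1.$$
Their radii lie in $[\rho,(1+b)\rho]$, and their indicators sum to $\lceil Mw\chi(|x-z|/\rho)\rceil$. Hence
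$$|V/M-F|\le C\rho^{N+1}+J/M\le C\rho^{N+1}.$$

By (2), every point with $C\rho^N\le\operatorname{dist}(x,\Gamma)\le\rho/2$ is secured. Points farther away receive no wrong vote, so they are secured too. After applying Lemma 1, we have $\Delta=O(\rho^N)$ with
$$O(M\rho^{1-d}+J+\rho^{-d})=O(\rho^{-N-3d})$$
lessons. Take $\rho=c\varepsilon^{1/N}$ and $N\ge3d/\delta$. ∎

### A.3 Proof of Theorem 1(c)

An *inward dipole at $p\in\Gamma$* is a function $x\mapsto\langle v,\nabla_zK(x,p)\rangle$ with $\langle v,n(p)\rangle>0$.

**Lemma 2.** *Fix $k\ge2$. There are constants $c,C$ and functions $f_p$, for $p\in\Gamma$, with two properties.*

1. *Each $f_p$ is a uniform limit on $\mathcal X$ of sums of at most $C$ inward dipoles whose locations tend to $p$.*
2. *For all $\rho\le c$ and $x\in B(p,\rho)$, we have $s(x)f_p(x)\ge c\operatorname{dist}(x,\Gamma)-C\rho^k$.*

*Proof.* Work in the reproducing kernel Hilbert space of $K$. Let $\gamma$ be an analytic chart of $\Gamma$ with $\gamma(0)=p$, and set
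$$\Phi_\beta=\partial_u^\beta K(\cdot,\gamma(u))\big|_{u=0},\qquad \Psi=\langle n(p),\nabla_zK(\cdot,p)\rangle.$$
The reproducing property gives $\langle f,\Phi_\beta\rangle=\partial^\beta(f\circ\gamma)(0)$ and $\langle f,\Psi\rangle=\partial_{n(p)}f(p)$.

The derivatives of $K(\cdot,z)$ at $z=p$ span the functions $Q(x)e^{-|x-p|^2}$ with $Q$ a polynomial. These functions realize every finite Taylor expansion at $p$. Therefore $\Psi$ and the $\Phi_\beta$ are linearly independent. Put
$$E=\operatorname{span}\big(\{\Psi\}\cup\{\Phi_\beta:|\beta|<k\}\big),\qquad H_l=\operatorname{span}\{\Phi_\beta:1\le|\beta|\le l\}.$$

*Replacing the undifferentiated kernel.* We claim that for some $l\ge k$ there is $\widetilde\Phi\in H_l$ whose orthogonal projection on $E$ is $\Phi_0$.

If not, finite dimensionality of $E$ gives $g\in E$ that is orthogonal to every $\Phi_\beta$ with $\beta\ne0$ and has $\langle g,\Phi_0\rangle=1$. By analyticity, $g=1$ on $\Gamma$ near $p$. So $Q(x)=e^{|x-p|^2}$ there, for some polynomial $Q$. For small $r$, the set
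$$\{(|x-p|^2,Q(x)):x\in\Gamma,\ |x-p|\le r\}$$
is then the graph of the exponential function over an interval. It is also semialgebraic, by the Tarski–Seidenberg theorem. This is impossible because the exponential function is not algebraic, and the claim follows.

*Matching the boundary.* Let $f^0\ne0$ be $\Psi$ minus its projection on $\operatorname{span}\{\Phi_\beta:|\beta|<k\}$. In the expansion of $f^0$, replace $\Phi_0$ by $\widetilde\Phi$. This preserves inner products with $E$, and gives $f_p\in\Psi+H_l$ with
$$\langle f_p,\Phi_\beta\rangle=0\quad(|\beta|<k),\qquad \langle f_p,\Psi\rangle=\|f^0\|^2>0.\tag{3}$$

The Gram matrix of $\{\Phi_\beta:|\beta|<k\}$ is invertible. The same replacement therefore shows that $f\mapsto(\langle f,\Phi_\beta\rangle)_{|\beta|<k}$ maps $H_l$ onto its target space. This surjective linear system varies continuously as the base point moves in the chart. So (3) has a continuously varying solution near $p$, still with positive normal derivative.

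By compactness, we may take $l$ and all coefficients bounded, and $\partial_{n(p)}f_p(p)\ge c$, uniformly in $p$. Then $|f_p|\le C\rho^k$ on $\Gamma\cap B(p,2\rho)$. Integrating along the normal from the point of $\Gamma$ nearest to $x$ gives property 2.

*Approximating by dipoles.* For $\beta\ne0$, the function $\Phi_\beta$ is a derivative of order $|\beta|-1$ in $u$ of some $\langle\partial_i\gamma(u),\nabla_zK(\cdot,\gamma(u))\rangle$. Approximate this derivative by a finite difference with at most $2^l$ terms. Absorb each real coefficient into its tangent vector, and add an arbitrarily small positive multiple of the normal to that vector. Each term is now an inward dipole, and so is $\Psi$. This gives property 1. ∎

To prove the theorem, take a $\rho/2$-net $\mathcal N$ of $\Gamma$ with $O(\rho^{1-d})$ points, and set
$$F=\sum_{p\in\mathcal N}f_p\,\mathbb I_{B(p,\rho)}.$$
These balls cover all points at distance less than $\rho/2$ from $\Gamma$. On their union, $s(x)F(x)>0$ whenever $\operatorname{dist}(x,\Gamma)\ge C\rho^k$.

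Approximate each $f_p$ by inward dipoles. Replace a dipole with location $p'$ and vector $v$ by the lessons $(p'+\tau v,\rho)$ and $(p'-\tau v,\rho)$, using one value of $\tau$ for all dipoles. For small $\tau$, their true labels are $+1$ and $-1$.

Refine the dipole approximations and let $\tau\to0$ fast enough. We obtain teaching sets of size $O(\rho^{1-d})$ whose balls converge to the balls $B(p,\rho)$, with $V/(2\tau)\to F$ almost everywhere. Points outside the closed limiting balls are eventually uncovered. So the unsecured points eventually have volume $O(\rho^k)$.

Each label occupies a fraction $1/2+O(\rho)$ of $B(p,\rho)$. For small $\rho$, all the lessons are therefore eventually $\alpha$-consistent. Lemma 1 gives $\Delta=O(\rho^k)$ with $O(\rho^{-d})$ lessons. Take $\rho=c\varepsilon^{1/k}$ and $k\ge d/\delta$. ∎

### A.4 Proof of Theorem 2(b)

Fix a set of $m\ge1$ lessons, all $\alpha$-consistent. We may assume that the radii are at most $2\operatorname{diam}\mathcal X$. We use the following notation.

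- $S_j$ is the sphere bounding lesson $j$, and $\kappa=\min_{\mathcal X\times\mathcal X}K>0$.
- $\Pi_x$ is the orthogonal projection on the tangent space of $\Gamma$ at $x$.
- $\sigma$ is the image on $\Gamma$ of the uniform probability measure on the unit sphere under $\omega\mapsto(a_i\omega_i)_i$. It is comparable to surface area. *Great circles* of $\Gamma$ are the images of great circles.
- $\varphi=c_0m^{-2/(d-5)}$, where the small constant $c_0$ is chosen after $\xi,c_1,c_2,c_3,\eta,\tau$ below.

Each $S_j\cap\Gamma$ is $\sigma$-null, since $\Gamma$ is not a sphere. We will prove $\Delta\ge c\varphi^{11}/m$.

Call $x\in\Gamma$ *generic* if, for all $i,j$ and all $(q,\lambda)$ in the span of $(z_i,1)$ and $(z_j,1)$ in $\mathbb R^{d+1}$,
$$|\Pi_x(q-\lambda x)|\ge\varphi\,|(q,\lambda)|.\tag{4}$$
In particular, a generic point satisfies $|\Pi_x(x-z_j)|\ge\varphi$ for every $j$.

**Lemma 3.** *A uniformly random great circle contains a nongeneric point with probability at most $Cc_0^{d-5}$. The same bound holds for the $\sigma$-measure of the nongeneric points.*

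*Proof.* Take a $\varphi$-net of the unit vectors in each of the at most $m^2$ spans. This gives $O(m^2/\varphi)$ vectors. Each nongeneric $x$ satisfies $|\Pi_x(q-\lambda x)|\le C\varphi$ for one of them.

The normal at $x$ is parallel to $(x_i/a_i^2)_i$. Hence, for some bounded $\mu$ that we may round to a multiple of $\varphi$,
$$(\lambda+\mu a_i^{-2})x_i=q_i+O(\varphi)\qquad(i=1,\dots,d).$$
Since $|(q,\lambda)|=1$ and $\varphi$ is small, this forces $|\lambda|+|\mu|\ge c$. The $a_i$ are distinct, so any two of the coefficients $\lambda+\mu a_i^{-2}$ determine $(\lambda,\mu)$ through a fixed invertible matrix. All but at most one of the coefficients are thus at least $c$ in absolute value.

For fixed $(q,\lambda,\mu)$, the point $x$ therefore lies within $C\varphi$ of a segment of bounded length. There are $O(1/\varphi)$ values of $\mu$. So the nongeneric points are covered by $O(m^2\varphi^{-3})$ balls of radius $C\varphi$.

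A great circle that meets one of these balls spends a fraction at least $c\varphi$ of its parameter in the doubled ball, which has measure $O(\varphi^{d-1})$. The probability of meeting the ball is thus $O(\varphi^{d-2})$. A union bound gives $Cm^2\varphi^{d-5}=Cc_0^{d-5}$. The second claim follows because a random point of a random great circle has law $\sigma$. ∎

**Lemma 4.** *There are constants $\xi>0$ and $\tau\in(0,1/4)$ such that:*

*(i) Let $s_i\ne s_j$, $x\in\mathcal X$ and $r=|x-z_i|>0$. If $S_i$ and $S_j$ both pass within $\xi r$ of $x$, then $|z_i-z_j|\ge\xi r$.*

*(ii) No $\alpha$-consistent positive lesson covers a subset of $\Gamma$ of measure more than $1-\tau$.*

*Proof.* (i) Otherwise both balls contain $B(z_i,(1-3\xi)r)$ and lie in $B(z_i,(1+3\xi)r)$. The inner ball meets $\mathcal X$ in volume $v\ge cr^d$, so the outer ball meets it in volume at most $(1+C\xi)v$. By consistency, each label occupies volume at least $\alpha v$ in the outer ball. Thus $2\alpha\le1+C\xi$, which fails for small $\xi$.

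(ii) Otherwise compactness gives a limiting ball, centered at some $z\in\overline R$, whose closure contains $\Gamma$. At least a fraction $\alpha$ of its volume in $\mathcal X$ belongs to $R$. Its radius is at least $a_1$, and $B(z,a_1)\subset\mathcal X$. Hence $\alpha\le\prod_i a_i/a_1^d\le1/2$, a contradiction. ∎

The next lemma formalizes the walk past the nearest sphere. Its last step is the standard monotonicity argument for gradients of a semiconcave function.

**Lemma 5.** *Let $0<\theta\le1/4$. Let $G_1,\dots,G_m$ be $C^2$ functions on $B(0,3)\subset\mathbb R^{d-1}$ with $\min_jG_j(0)=1$. Suppose that each $\nu_j=\nabla G_j(0)$ is a unit vector and that $\|\nabla^2G_j\|\le\theta/100$ everywhere.*

*Then all $G_j$ are positive on $B(0,1/4)$. There is also a set $Y\subset B(0,3)$ of volume at least $c\theta$ such that, for each $y\in Y$, the set $J(y)=\{j:G_j(y)\le0\}$ is nonempty and*
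$$|\nu_i-\nu_j|\le6\sqrt\theta\quad\text{for all }i,j\in J(y).$$

*Proof.* Put $\zeta=\theta/100$ and $G=\min_jG_j$. On $B(0,1/4)$ we have $|\nabla G_j-\nu_j|\le\zeta/4$, and so $1/2\le G\le3/2$. By pigeonhole, there is $t\in[1/2,2]$ for which
$$A=\{u\in B(0,1/4):t-2\theta\le G(u)\le t-\theta\}$$
has volume at least $c\theta$.

For $u\in A$, let $i=i(u)$ be the first index with $G_i(u)=G(u)$. Define $\Lambda(u)=u-t\nabla G_i(u)$, which lies in $B(0,3)$. Taylor's theorem gives, for every $j$,
$$\big|G_j(\Lambda(u))-G_j(u)+t\langle\nu_i,\nu_j\rangle\big|\le5\zeta=\theta/20.$$
For $j=i$ this shows $G_i(\Lambda(u))<0$. If $G_j(\Lambda(u))\le0$, it shows $t\langle\nu_i,\nu_j\rangle\ge t-2\theta-\theta/20$, and hence $|\nu_i-\nu_j|\le3\sqrt\theta$. So $Y=\Lambda(A)$ has the required property.

It remains to bound the volume of $Y$. Let $u,u'\in A$ have indices $i,i'$. We have
$$G(u')\le G_i(u')\le G(u)+\langle\nabla G_i(u),u'-u\rangle+\tfrac\zeta2|u-u'|^2.$$
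Adding the symmetric inequality gives
$$\langle\nabla G_i(u)-\nabla G_{i'}(u'),u-u'\rangle\le\zeta|u-u'|^2.$$
It follows that $|\Lambda(u)-\Lambda(u')|\ge|u-u'|/2$. The set $Y$ is measurable because $\Lambda$ is Lipschitz on each of finitely many Borel pieces. Since $\Lambda^{-1}$ is 2-Lipschitz, $\operatorname{vol}Y\ge2^{1-d}\operatorname{vol}A$. ∎

By equivalence of norms, there is $c_3\in(0,1)$, depending only on $d$, with the following property. Every polynomial $Q$ on $\mathbb R^{d-1}$ of degree less than $d$ satisfies $|Q|\ge c_3\sup_{B(0,3)}|Q|$ on some ball of radius $c_3$ inside $B(0,1/4)$. Put $\eta=c_3\kappa/8$.

Let $U$ be the set of $y\in\Gamma$ that satisfy both of these conditions:

- $|\Pi_y(y-z_j)|\ge\varphi/2$ for all $j$;
- either $y$ is uncovered or $|V(y)|\ge\eta$.

**Lemma 6.** *There is a constant $c_1>0$ with the following property. Let $x$ be generic, on no $S_j$, and within $c_1\varphi^3$ of some $S_j\cap\Gamma$. Then for some $r\in(0,1)$,*
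$$\sigma(U\cap B(x,r))\ge c\varphi^2r^{d-1}.$$

*Proof.* Parametrize $\Gamma$ near $x$ as a graph $\gamma$ over its tangent space, with $\gamma(0)=x$. The derivatives of $\gamma$ of each fixed order are bounded uniformly in $x$. Let $\iota_j=+1$ if $x$ is outside ball $j$, and $\iota_j=-1$ otherwise. Define
$$b_j=\frac1{|\Pi_x(x-z_j)|},\qquad H_j(u)=\frac{\iota_jb_j}2\big(|\gamma(u)-z_j|^2-\rho_j^2\big).$$
Then $H_j(0)>0$. The gradient $\nu_j=\nabla H_j(0)=\iota_jb_j\Pi_x(x-z_j)$ is a unit vector, and $\|\nabla^2H_j\|\le C/\varphi$. Some $H_j$ vanishes within $c_1\varphi^3$ of the origin, so
$$h:=\min_jH_j(0)\le2c_1\varphi^3.$$

Let $\theta=c_2\varphi^2$, with $c_2\le1/4$ fixed below. Take $c_1$ small in terms of $c_2$ and $\xi$. The functions $G_j(u)=H_j(hu)/h$ have Hessians of norm at most $Cc_1\varphi^2\le\theta/100$, so Lemma 5 applies and gives a set $Y$. The patch $\gamma(hB(0,3))$ lies in $B(x,4h)$, where $4h\le\xi\varphi$. All its points satisfy the first condition in the definition of $U$.

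*The jumps have one sign.* Let $y\in Y$ and $i,j\in J(y)$, and suppose $\iota_is_i\ne\iota_js_j$. Set
$$(q,\lambda)=\iota_ib_i(z_i,1)-\iota_jb_j(z_j,1),\qquad\text{so that}\qquad \nu_i-\nu_j=\Pi_x(\lambda x-q).$$

If $\iota_i\ne\iota_j$, then $|\lambda|=b_i+b_j\ge2/\operatorname{diam}\mathcal X$. Otherwise $s_i\ne s_j$. Both spheres meet the patch, and $|x-z_i|\ge\varphi$, so Lemma 4(i) gives
$$|q-\lambda z_j|=b_i|z_i-z_j|\ge\xi.$$
In both cases $|(q,\lambda)|\ge c'$, where $c'$ depends only on $\xi$ and $\mathcal X$. By (4), $|\nu_i-\nu_j|\ge c'\varphi$. This contradicts Lemma 5 once we fix $c_2<(c'/6)^2$.

Let $v(u)=\sum_{j:\iota_j=-1}s_jK(\gamma(hu),z_j)$ be the untruncated vote of the lessons that cover $x$. On $B(0,1/4)$ it equals $V(\gamma(hu))$. For almost every $y\in Y$, the common sign of the jumps gives
$$|V(\gamma(hy))-v(y)|=\Big|\sum_{j\in J(y)}\iota_js_jK(\gamma(hy),z_j)\Big|\ge\kappa.\tag{5}$$

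*The smooth part cannot hide the jump.* The derivatives of order $d$ of $v$ are at most $Cmh^d\le Cm\varphi^d\le Cc_0$. For small $c_0$, the function $v$ is therefore within $\eta$ of a polynomial $Q$ of degree less than $d$ on $B(0,3)$.

If $\sup_{B(0,3)}|Q|\ge\kappa/4$, then $|V(\gamma(hu))|=|v(u)|\ge\eta$ on a ball of radius $c_3$ inside $B(0,1/4)$. Otherwise $|v|\le\kappa/2$ on $B(0,3)$, and (5) gives $|V(\gamma(hy))|\ge\kappa/2\ge\eta$ for almost every $y\in Y$. In either case $\sigma(U\cap B(x,4h))\ge c\theta h^{d-1}$. ∎

**Lemma 7.** $\sigma(U)\ge c\varphi^5$.

*Proof.* Choose $c_0$ so that the bound in Lemma 3 is at most $\tau/2$. This is possible because $d\ge6$. Partition $\Gamma$ into classes according to the set of covering lessons.

Suppose one class has measure more than $1-\tau$. By Lemma 4(ii), no positive lesson covers it. Its points are uncovered or have $V\le-\kappa$. All its generic points lie in $U$, so $\sigma(U)\ge1/2$.

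Otherwise, two independent random points lie in different classes with probability at least $\tau$. The great circle through them is uniformly distributed, and on that event it meets some $S_j$. With probability at least $\tau/2$, it meets some $S_j$ and contains only generic points.

Let $W$ be the set of generic points within $c_1\varphi^3$ of some $S_j\cap\Gamma$. A great circle of the kind just described spends a fraction at least $c\varphi^3$ of its parameter in $W$. Taking expectations gives $\sigma(W)\ge c\varphi^3$.

Almost every point of $W$ is the center of a ball as in Lemma 6. By the Vitali covering lemma, there is a disjoint subfamily, with radii $r_k$, whose fivefold enlargements cover these points. Hence
$$\sigma(U)\ge c\varphi^2\sum_k r_k^{d-1}\ge c\varphi^2\sigma(W)\ge c\varphi^5.\qquad∎$$

**From the boundary to the oracle gap.** We claim that, for each $j$ and $0<t\le1$,
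$$\sigma\{y\in U:\operatorname{dist}(y,S_j)\le t\}\le Ct/\varphi.\tag{6}$$

View $f=|y-z_j|^2-\rho_j^2$ as a function on the unit sphere. On the set in (6), $|f|\le Ct$ and the spherical gradient of $f$ has length at least $c\varphi$. So at each point of that set, the derivative of $f$ along the rotation in some coordinate plane is at least $c\varphi$ in absolute value.

On each orbit of such a rotation, $f$ is a trigonometric polynomial of degree at most two, with at most four monotone pieces. The angles where $|f|\le Ct$ and $|f'|\ge c\varphi$ thus have measure $O(t/\varphi)$. Averaging over orbits and summing over coordinate planes proves (6).

Now take $t=c\varphi^6/m$ with $c$ small. By (6) and Lemma 7, at least half of $U$ lies farther than $t$ from every sphere. For such a point $y$, the set of covering lessons is constant on the segment $\{y+un(y):|u|<t\}$. The vote differs from $V(y)$ by at most $Cmt<\eta$ along it.

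The learner therefore takes one action on the whole segment, and that action is wrong on half of it. Integrating in normal coordinates gives
$$\Delta\ge c\,t\,\sigma(U)\ge c\,\frac{\varphi^{11}}m\ge c\,m^{-(d+17)/(d-5)}.$$
The empty teaching set has a constant gap, so for small $\varepsilon$ the requirement $\Delta\le\varepsilon$ forces $m\ge c\,\varepsilon^{-(d-5)/(d+17)}$. ∎

### A.5 Proof of Proposition 1

Distinct translates of the Gaussian are linearly independent, and each center has one label. So every nonempty subset of lessons has a nonzero analytic untruncated vote. Almost every input thus lies on no sphere and is either uncovered or has $V\ne0$. By dominated convergence, $\Delta$ is continuous under perturbations of centers and radii that preserve labels.

Almost surely, the pool becomes dense in each label class. Also, its empirical measure converges uniformly over intersections of balls with either class, because these sets have finite VC dimension.

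**Upper bound.** Fix a teaching set that attains $T_{\alpha''}(\varepsilon/2)$. Reduce each radius, if necessary, to the largest distance from its center to a point of $\mathcal X$. Approximate the centers by distinct pool points of the same labels, and the radii by distances to pool points. If $\alpha<\alpha''$, uniform convergence gives consistency on the pool. If $\alpha=1$, choose each new ball inside the old one. For large pools the gap is at most $\varepsilon$, by continuity.

**Lower bound.** By the upper bound, optimal teaching sets for large pools have bounded size. If $\alpha'<\alpha$, delete the lessons whose radius is below a small constant, chosen so that $\Delta$ increases by at most $\varepsilon$. For large pools, the remaining lessons are $\alpha'$-consistent by uniform convergence.

If $\alpha=1$, suppose the bound fails for infinitely many pools. Pass to a subsequence on which the size and labels of an optimal set are constant and its centers and radii converge. Delete the lessons whose radii tend to zero, which changes $\Delta$ by $o(1)$. By uniform convergence, each limiting ball carries a single label up to a null set. Its center therefore lies off $\Gamma$ and keeps its label. By continuity, the limit is a 1-consistent teaching set with gap at most $\varepsilon$ and fewer than $T_1(2\varepsilon)$ lessons, a contradiction. ∎
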